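# A derivative-free quasi-Newton method with polylogarithmically many evaluations per step for diagonally dominant systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a nonsingular linear system whose matrix is diagonally dominant by columns, up to an unknown ordering and weighting of its rows, can be solved to relative residual $\varepsilon$, with high probability, from $O(\log^6 n\,\log^3(n\kappa\omega/\varepsilon))$ products with the matrix. Here $\kappa$ bounds the condition number and $\omega$ bounds the ratio of the weights. The matrix may be dense and nonsymmetric, and its transpose is never used. Every nonsingular M-matrix is covered, with $\omega=n\kappa$. Replacing products by finite differences gives a derivative-free quasi-Newton method. It converges globally and superlinearly, almost surely, if the Jacobian is Lipschitz and is uniformly bounded, invertible and dominant on the initial level set. We also prove that deterministic methods need $\Omega(\sqrt n)$ evaluations, and that all methods need $\Omega(n/\log n)$ if dominance may fail by any fixed factor. All bounds count evaluations in exact arithmetic.

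**Keywords** Quasi-Newton methods · Derivative-free methods · Diagonal dominance · Global convergence · Evaluation complexity

**Mathematics Subject Classification (2010)** 65H10 · 65F10 · 90C53 · 90C56 · 68Q25

## 1 Introduction

Consider the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $n$ is large, and only values of $F$ are available. Throughout, $n\ge4$ and $\|\cdot\|$ denotes the maximum norm or the matrix norm it induces.

A finite-difference Newton step costs $n$ evaluations of $F$. Quasi-Newton methods [2], inexact Newton methods [3, 4] and spectral residual methods [5] all try to pay much less. Arias and Gómez [1] identify the main obstacle for inexact quasi-Newton methods: their directions are not known to be descent directions. They search along both signs of the direction, and prove convergence when the search does not break down and the approximate Jacobians satisfy suitable hypotheses. Other derivative-free line searches appear in [6, 7]. These results do not say when a good direction can be guaranteed with far fewer than $n$ evaluations.

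Some structure is necessary. For affine $F$, an evaluation is a product with the Jacobian, and products with the transpose are unavailable. Dereziński, Epperly and Meyer [8] proved that $n/2$ such products are needed even for orthogonal matrices; see also [9]. Positive results in this model under an angular gap in the spectrum are given in [10], and sparse Jacobians can often be recovered cheaply [11].

We study diagonal dominance, which arises in monotone discretizations of local and nonlocal elliptic equations, in Markov chains and in network models. Call $A=(a_{ij})$ **$\omega$-dominant** if, after a permutation of its rows, there are weights $\mu_i>0$ with $\max_i\mu_i\le\omega\min_i\mu_i$ and
$$\sum_{i\ne j}\mu_i|a_{ij}|\le\mu_j|a_{jj}|,\qquad j=1,\dots,n. \tag{2}$$

The closest earlier results are of two kinds. Jambulapati et al. [12] recover preconditioners for graph Laplacians from polylogarithmically many products, by a semidefinite method that relies on symmetry. Cohen et al. [13] solve nonsymmetric Laplacian systems in nearly linear time, but read the entries of the matrix.

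We prove that **polylogarithmically many forward products suffice, without symmetry, sparsity or access to entries**. The dimension, the condition number, the ratio $\omega$ and the accuracy enter only through logarithms (Theorem 1). To our knowledge, no such bound was known even for $I-\gamma P$ with $P$ stochastic. The result supplies descent directions for (1), and with them a globally and superlinearly convergent method.

The main new ingredient is geometric. For any family of test vectors there is a small dictionary of sparse row vectors in which every dominant matrix has a cheap representation. Its cost is controlled by the *residuals* of the test vectors, so the condition number plays no role. The proof uses a variational argument of the kind used for the Gaussian Minkowski problem [14].

Other ingredients are borrowed. Learning from the errors of random test problems is the idea of bootstrap multigrid [15]. Our secant update is a block form of the $p$-norm filter of [16]. Randomized and online-learning views of quasi-Newton updates appear in [17, 18].

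Section 2 describes the algorithm and Section 3 contains its convergence theory. Section 4 gives two families of hard problems, and Section 5 some closing remarks.

## 2 Algorithm

The method has three parts: an outer iteration, a secant procedure that computes the direction, and the construction of a dictionary. The outer iteration uses bounds $L,M,K,\omega$, specified in hypotheses **H1**–**H3** below.

**Algorithm 1** Outer iteration.

**Require:** $x_0,L,M,K,\omega$. Put $\kappa=MK$, $\Lambda=LK^2\|F(x_0)\|$ and $\overline W=\max\{2^{64},n\omega,\kappa,\Lambda\}$. For $k=0,1,\dots$, while $F(x_k)\ne0$:

*Step 1.* Let $W_k$ be the least power of two with $W_k\ge(k+1)^2\overline W$. Run Algorithm 2 with $W=W_k$, $b=-F(x_k)/\|F(x_k)\|$ and
$$\mathcal A(u)=\frac{F(x_k+\delta u)-F(x_k)}{\delta M},\qquad \delta=\frac{M}{LW^{11}(1+\|u\|^2)}. \tag{3}$$
Multiply its output by $\|F(x_k)\|/M$ to obtain $d_k$.

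*Step 2.* Put $t_k=LK^2\|F(x_k)\|$. Try $\alpha=1,\frac12,\frac14,\dots$ while $\alpha\ge\min\{1,1/(8t_k)\}$. Set $x_{k+1}=x_k+\alpha d_k$ for the first $\alpha$ with
$$\|F(x_k+\alpha d_k)\|\le(1-\alpha/2)\|F(x_k)\|. \tag{4}$$
If there is none, set $x_{k+1}=x_k$.

For a matrix $U$, let $U_i$ be its $i$th row and let $r(U)$ be the vector with entries $\|U_i\|_2$. Vector inequalities are componentwise, and scalars in them stand for constant vectors. The map $\mathcal A$ acts on a matrix column by column. Given $W=2^m\ge\max\{2^{64},n\}$, put
$$D=\lceil22\ln n\rceil,\quad T=2^{22}D^5,\quad \ell=64Dm,\quad N=9m(2T+1)\ell+1,\quad \zeta=W^{-4}.$$
Since $D\le16m$ and $m\ge64$, we have
$$N\le2^{57}m^8\le W^2. \tag{5}$$
A *sketch* is an $N\times\ell$ matrix with independent $\mathcal N(0,1/\ell)$ entries. Let $\psi(\theta)=\frac12\|\theta\|_\nu^2$ with $\nu=6\ln n$. Its gradient acts on a matrix row by row.

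**Algorithm 2** Secant procedure.

**Require:** $W=2^m$, a vector $b$ and a map $\mathcal A$.

*Step 1.* Draw $9m(2T+1)$ independent sketches, and choose $v\in\mathbb R^N$ orthogonal to all their columns, with $\|v\|_2=1$. Independently, draw $n\times N$ matrices $G$ and $G'$ with independent entries, uniform in $[-W^5,W^5]$ and $[-W^{-6},W^{-6}]$ respectively. Set
$$Y_0=\mathcal A(G)+bv^T+G',\qquad X=0.$$

*Step 2.* Repeat the following cycle $9m$ times, each time with unused sketches $S_0,S_1,S_1',\dots,S_T,S_T'$.

1. Set $Z=G-X$ and $Y=Y_0-\mathcal A(X)$.
2. Apply Algorithm 3 to $[\,ZS_0,\ \zeta I\,]$ to obtain $C$. Set $\Theta_1=0$.
3. For $t=1,\dots,T$, put $B_t=\nabla\psi(\Theta_t)C$ and find $X_t\in\mathbb R^{n\times N}$ with
$$r(CX_t)\le2,\qquad r(B_tX_t-Y)\le2\,r(B_tZS_t-YS_t). \tag{6}$$
Take $X_t=0$ if there is no solution. Then set $U_t=[\,ZS_t,\ X_tS_t'\,]$, $V_t=[\,YS_t,\ \mathcal A(X_tS_t')\,]$ and
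$$\Theta_{t+1}=\Theta_t+\frac1{36D}(V_t-B_tU_t)(CU_t)^T. \tag{7}$$
4. Replace $X$ by $X+\frac1T\sum_{t=1}^TX_t$.

*Step 3.* Return $(X-G)v$.

**Algorithm 3** Dictionary.

**Require:** $\zeta>0$ and a matrix $\widetilde Z$ with linearly independent rows $z_1,\dots,z_n$.

*Step 1.* Find vectors $g_i$ and symmetric matrices $0\preceq P_i\preceq I$ such that, for all $i,j$,
$$\|g_i\|_2^2\le6\ln n,\qquad \operatorname{tr}P_i\le11\ln n,\qquad \|(I-P_i)z_j\|_2\le2\big(\langle g_j,z_j\rangle-|\langle g_i,z_j\rangle|\big). \tag{8}$$
Put $w_{ij}=4\big(\langle g_j,z_j\rangle-|\langle g_i,z_j\rangle|\big)+\zeta$.

*Step 2.* For each $i$, let $\Pi_i$ be the spectral projection of $P_i$ for the eigenvalues above $1/2$. Choose $J_i$ so that the vectors $\Pi_iz_l/w_{il}$, $l\in J_i$, are independent and, for all $j$,
$$\Pi_i\frac{z_j}{w_{ij}}=\sum_{l\in J_i}\beta_{ijl}\,\Pi_i\frac{z_l}{w_{il}},\qquad|\beta_{ijl}|\le2. \tag{9}$$
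With $e_j$ the coordinate row vectors, put $c_{ij}=e_j/w_{ij}-\sum_{l\in J_i}\beta_{ijl}e_l/w_{il}$.

*Step 3.* Return the matrix $C$ whose rows are all the vectors $c_{ij}/(3D)$ and, for each $i$, a basis of $\operatorname{span}\{e_l:l\in J_i\}$ that is orthonormal for the norm $c\mapsto\|c\widetilde Z\|_2$.

**Remark 1** *Systems (6) and (8) are convex feasibility problems of size polynomial in $n$ and $m$, and solving them requires no evaluations. By Cramer's rule, (9) holds for any basis whose volume cannot be more than doubled by one exchange; this is a barycentric spanner [19]. All choices are made by fixed measurable rules, for instance by taking solutions of least norm.*

**Remark 2** *With $C=I$, $\nu=2$ and a single secant pair, (7) would be a damped Broyden update. The matrices $B_t$ may be singular. The first constraint in (6) takes the place of the bound on their inverses assumed in [1].*

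**Remark 3** *Step 2 of Algorithm 2 uses $G$ only through its products with sketches, and these do not change if $u^*v^T$ is added to $G$. The unknown solution $u^*$ is thus hidden inside a random test problem.*

## 3 Convergence theory

Let $\mathcal L=\{x:\|F(x)\|\le\|F(x_0)\|\}$. For the nonlinear results we assume the following.

**H1.** There is $L>0$ with $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**H2.** For $x\in\mathcal L$, the Jacobian is nonsingular, $\|F'(x)\|\le M$ and $\|F'(x)^{-1}\|\le K$.

**H3.** For $x\in\mathcal L$, the Jacobian is $\omega$-dominant. The permutation and the weights are unknown and may depend on $x$.

These hypotheses concern only the problem, not the matrices generated by the method. From **H1**,
$$\|F(x+u)-F(x)-F'(x)u\|\le\tfrac L2\|u\|^2. \tag{10}$$

To see what **H3** covers, let $\langle A\rangle$ have diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. Suppose $A$ is an H-matrix, that is, $\langle A\rangle^{-1}$ exists and is nonnegative. Then $\mu^T=(1,\dots,1)\langle A\rangle^{-1}$ satisfies (2), and $1/\|A\|\le\mu_j\le n\|\langle A\rangle^{-1}\|$. We may therefore take
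$$\omega=n\|A\|\,\|\langle A\rangle^{-1}\|. \tag{11}$$
For a nonsingular M-matrix this is $n$ times the condition number. For $A=I-\gamma P$ with $\|P\|\le1$ and $0\le\gamma<1$, it is at most $2n/(1-\gamma)$.

The first lemma shows that Algorithm 3 is well defined.

**Lemma 1** *System (8) has a solution for any linearly independent $z_1,\dots,z_n$.*

*Proof* We work in the span of the $z_j$. Since (8) is positively homogeneous in each $z_j$, we may assume $\|z_j\|_2=1$. Let $\xi$ be a standard Gaussian vector and define
$$p(h)=\Pr\big(|\langle\xi,z_j\rangle|\le h_j\text{ for all }j\big),\qquad h\in[0,\infty)^n.$$
The continuous function $p(h)\exp(-\sum_jh_j/n)$ vanishes on the boundary of the orthant and at infinity. It therefore has an interior maximizer $h$. The variables $\langle\xi,z_j\rangle$ have a smooth joint density, so $p$ is differentiable there and $\partial_ip(h)=p(h)/n$.

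Put $\tau=\sqrt{2\ln(2n)}\le\ln(2n)$. A union bound gives $p(\tau,\dots,\tau)\ge1-ne^{-\tau^2/2}=1/2$. By maximality, $p(h)\ge e^{-\tau}/2\ge1/(4n)$.

Fix $i$. Let $\xi'$ be standard Gaussian in $z_i^\perp$, and let $q_i$ be the probability of the event
$$|\langle h_iz_i+\xi',z_j\rangle|\le h_j\quad\text{for all }j. \tag{12}$$
The derivative $\partial_ip$ is the sum of the contributions of two opposite faces, which are equal by symmetry. Thus $\partial_ip(h)=\sqrt{2/\pi}\,e^{-h_i^2/2}q_i$. As $\partial_ip(h)\ge1/(4n^2)\ge n^{-3}$, we get
$$h_i^2+2\ln(1/q_i)\le6\ln n. \tag{13}$$

Now condition $\xi'$ on (12). Let $\bar\xi$ be its mean, and let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of its covariance. Its relative entropy with respect to the standard Gaussian is $\ln(1/q_i)$. Since Gaussian laws maximize entropy for a given covariance,
$$2\ln(1/q_i)\ge\|\bar\xi\|_2^2+\sum_s(\lambda_s-1-\ln\lambda_s).$$
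Set $g_i=h_iz_i+\bar\xi$. Then $\langle g_i,z_i\rangle=h_i$ and, by (13),
$$\|g_i\|_2^2+\sum_s(\lambda_s-1-\ln\lambda_s)\le6\ln n.$$
Each term of the sum is nonnegative, and exceeds $0.63$ if $\lambda_s<1/4$. Let $P_i$ be the orthogonal projection onto the span of $z_i$ and the eigenvectors with $\lambda_s<1/4$. Its trace is at most $1+9.6\ln n\le11\ln n$. This gives the first two conditions in (8).

The third is trivial for $j=i$. For $j\ne i$, let $\sigma$ be the standard deviation of $\langle\xi',z_j\rangle$ under the conditioning. The definition of $P_i$ gives $\|(I-P_i)z_j\|_2\le2\sigma$.

The two variables $h_j\pm\langle h_iz_i+\xi',z_j\rangle$ are nonnegative by (12). They have log-concave densities, because (12) defines a convex set and marginals of log-concave densities are log-concave [20]. A nonnegative variable with a log-concave density has increasing failure rate, so its standard deviation is at most its mean [21]. Hence $\sigma\le h_j\pm\langle g_i,z_j\rangle$ for both signs, as required. □

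The next lemma is the only place where dominance is used. For a dominant matrix $A$, normalize the row weights so that $\sum_i\mu_i=1$, and define
$$\Psi(Z)=\sum_i\mu_i\|(AZ)_i\|_2.$$

**Lemma 2** *The matrix $C$ returned by Algorithm 3 has at most $2n^2$ rows, each with at most $D+1$ nonzero entries, and $r(C\widetilde Z)\le1$. Every $\omega$-dominant matrix $A$ with $\|A\|\le1$ can be written as $A=\Gamma C$, where*
$$\sum_i\mu_i\|\Gamma_i\|_1\le19D^2\big(\Psi(\widetilde Z)+\zeta\big). \tag{14}$$

*Proof* We have $|J_i|\le\operatorname{rank}\Pi_i\le2\operatorname{tr}P_i\le D$ and $|J_i|\le n$, which gives the two counts. Moreover,
$$\|(I-\Pi_i)z_j\|_2\le2\|(I-P_i)z_j\|_2\le w_{ij}.$$
By (9), $\Pi_i$ annihilates $c_{ij}\widetilde Z$. Hence $\|c_{ij}\widetilde Z\|_2\le1+2D\le3D$, and $r(C\widetilde Z)\le1$.

Permuting the rows of $A$ only permutes those of $\Gamma$, so we may assume (2). Put
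$$\rho_i=\|(A\widetilde Z)_i\|_2,\qquad\sigma_i=\sum_j|a_{ij}|w_{ij}.$$
By the definition of $c_{ij}$,
$$A_i=\sum_ja_{ij}w_{ij}c_{ij}+f_i,$$
where $f_i$ is supported in $J_i$. Multiplying by $\widetilde Z$ shows that $\|f_i\widetilde Z\|_2\le\rho_i+3D\sigma_i$. Expanding $f_i$ in the orthonormal basis of Step 3, we obtain $A_i=\Gamma_iC$ with
$$\|\Gamma_i\|_1\le3D\sigma_i+\sqrt D(\rho_i+3D\sigma_i)\le\sqrt D\rho_i+6D^{3/2}\sigma_i. \tag{15}$$

Let $h_j=\langle g_j,z_j\rangle$, which is nonnegative by (8). Taking the inner product of $(A\widetilde Z)_i=\sum_ja_{ij}z_j$ with $g_i$ gives
$$\sum_{j\ne i}|a_{ij}|\,|\langle g_i,z_j\rangle|\ge|a_{ii}|h_i-\sqrt{6\ln n}\,\rho_i.$$
Since $w_{ii}=\zeta$, $\|A\|\le1$ and $4\sqrt{6\ln n}\le3\sqrt D$, it follows that
$$\sigma_i\le4\Big(\sum_{j\ne i}|a_{ij}|h_j-|a_{ii}|h_i\Big)+3\sqrt D\rho_i+\zeta.$$
Multiply by $\mu_i$ and sum over $i$. By (2), the coefficient of every $h_j$ is nonpositive. Therefore $\sum_i\mu_i\sigma_i\le3\sqrt D\,\Psi(\widetilde Z)+\zeta$, and (14) follows from (15). □

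We next bound the secant errors, following the potential argument of [16].

**Lemma 3** *Suppose that $A=\Gamma C$, where $C$ has at most $2n^2$ rows, and that $r(CU_t)\le6$ and $r(V_t-AU_t)\le3\zeta$ for all $t$. Then, for every $i$,*
$$\frac1T\sum_{t=1}^T\|((A-B_t)U_t)_i\|_2\le6\sqrt{D/T}\,\|\Gamma_i\|_1+3\zeta.$$

*Proof* For $\nu\ge2$ we have the standard smoothness inequality
$$\psi(\theta+h)\le\psi(\theta)+\langle\nabla\psi(\theta),h\rangle+\tfrac{\nu-1}2\|h\|_\nu^2.$$
In dimension at most $n^3$, $\|h\|_\nu^2\le e\|h\|^2$, so the last term is at most $\frac D2\|h\|^2$.

Let $\theta_t$, $a_t$ and $y_t$ be the $i$th rows of $\Theta_t$, $(A-B_t)U_t$ and $V_t-AU_t$. Put $\Phi_t=\psi(\theta_t)-\langle\Gamma_i,\theta_t\rangle$. By (7), the increment $h=\theta_{t+1}-\theta_t$ satisfies
$$\|h\|\le\frac{\|a_t+y_t\|_2}{6D},\qquad\langle\nabla\psi(\theta_t)-\Gamma_i,h\rangle=-\frac{\langle a_t,a_t+y_t\rangle}{36D}.$$
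Hence $\Phi_{t+1}-\Phi_t\le(\|y_t\|_2^2-\|a_t\|_2^2)/(72D)$. Also $\Phi_1=0$, and
$$\Phi_t\ge\tfrac12\|\theta_t\|^2-\|\Gamma_i\|_1\|\theta_t\|\ge-\tfrac12\|\Gamma_i\|_1^2.$$
Summing gives $\sum_t\|a_t\|_2^2\le36D\|\Gamma_i\|_1^2+9T\zeta^2$. The Cauchy–Schwarz inequality finishes the proof. □

Together, these lemmas show that each cycle halves the weighted residual of a test problem, up to a small error.

**Lemma 4** *Let $A$ be $\omega$-dominant with $\|A\|\le1$, and let $\mathcal A$ be a Borel map with*
$$\|\mathcal A(u)-Au\|\le W^{-11}\quad\text{for all }u. \tag{16}$$
*Let $(Z_0,Y_0)$ be independent of the sketches, with all entries of $Y_0-AZ_0$ in $[-W^{-6},W^{-6}]$. Run Step 2 of Algorithm 2 with this $Y_0$ and with $Z_0$ in place of $G$. With probability at least $1-W^{-2}$, the final $X$ satisfies*
$$\Psi(Z_0-X)\le W^{-9}\Psi(Z_0)+36\zeta.$$

*Proof* Call a sketch $S$ *faithful* on a set of row vectors if $\frac12\|u\|_2\le\|uS\|_2\le2\|u\|_2$ for every $u$ in the set. For $k\le\ell$, the singular values of a $k\times\ell$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt\ell$ with probability at least $1-2e^{-s^2/2}$ [22, Theorem II.13]. Take $s=\sqrt\ell/4$. Then a sketch is faithful on a fixed subspace of dimension at most $D+1\le\ell/16$, except with probability $2e^{-\ell/32}\le2W^{-2D}$.

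In a given cycle, put $E=Y-AZ$. Its entries are at most $2W^{-6}$ in modulus, so $r(E)\le\zeta$ by (5). We require that:

- $S_0$ is faithful on the rows of $AZ$ and on every span of at most $D+1$ rows of $Z$;
- $S_t$ is faithful on the rows of $CZ$, $E$ and $B_tZ-Y$;
- $S_t'$ is faithful on the rows of $CX_t$ and $(A-B_t)X_t$.

Each sketch is tested on at most $2W^{D+1}$ subspaces, all determined by $(Z_0,Y_0)$ and the earlier sketches. There are at most $W^2$ sketches. Since $D\ge31$, all requirements hold in all cycles except with probability $4W^{3-D}\le W^{-2}$. Assume that they hold.

Each row of $CZ$ lies in a span of at most $D+1$ rows of $Z$. With $\widetilde Z=[ZS_0,\zeta I]$, Lemma 2 therefore gives
$$r(CZ)\le2r(CZS_0)\le2r(C\widetilde Z)\le2.$$
Faithfulness of $S_t$ now shows that $Z$ satisfies both constraints in (6). So the system is feasible, and $X_t$ satisfies it. Consequently $r(CU_t)\le\sqrt{32}\le6$. By (16) and faithfulness on $E$, we also have $r(V_t-AU_t)\le3\zeta$. Thus Lemma 3 applies.

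Put $\epsilon_t=r((A-B_t)U_t)$. From (6) and faithfulness,
$$r(B_tX_t-Y)\le2\,r\big((B_t-A)ZS_t-ES_t\big)\le2\epsilon_t+4\zeta,\qquad r((A-B_t)X_t)\le2\epsilon_t.$$
The identity
$$A(Z-X_t)=-E+(Y-B_tX_t)+(B_t-A)X_t$$
then gives $r(A(Z-X_t))\le4\epsilon_t+5\zeta$. Let $Z^+=Z-\frac1T\sum_tX_t$. Averaging over $t$ and using Lemma 3,
$$\Psi(Z^+)\le24\sqrt{D/T}\sum_i\mu_i\|\Gamma_i\|_1+17\zeta.$$
Finally, $\Psi(\widetilde Z)\le2\Psi(Z)+\zeta$. By (14) and $\sqrt T=2048D^{5/2}$,
$$\Psi(Z^+)\le\frac{912}{2048}\big(\Psi(Z)+\zeta\big)+17\zeta\le\tfrac12\Psi(Z)+18\zeta.$$
Iterating this $9m$ times proves the lemma. □

We can now prove the main result.

**Theorem 1** *Let $A$ be $\omega$-dominant with $\|A\|\le1$, and let $b=Au^*$. Let $W\ge\max\{2^{64},n\omega,\|u^*\|\}$ be a power of two, and let $\mathcal A$ be a Borel map satisfying (16). Algorithm 2 applies $\mathcal A$ to*
$$O(\log^6n\,\log^3W)$$
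*vectors, with an absolute implied constant. With probability at least $1-1/W$, its output $u$ satisfies $\|Au-b\|\le1/W$.*

*Proof* The number of applications is $N+9m(N+T\ell)=O(D^6m^3)$.

Put $Z_0=G+u^*v^T$. For every sketch $S$ we have $Z_0S=GS$, so Step 2 produces the same $X$ when run with $Z_0$ in place of $G$. Moreover,
$$E_0:=Y_0-AZ_0=G'+(\mathcal A(G)-AG).$$
Thus $Z_0-X$ is a fixed measurable function of $Z_0$, $E_0$ and the sketches.

We compare the joint law of these data with the law obtained when $(Z_0,E_0)$ is replaced by $(G,G')$. Translating the uniform law on a cube $[-R,R]^k$ by a vector $a$ changes it by at most $\|a\|_1/(2R)$ in total variation.

First condition on $G$ and the sketches. Replacing $E_0$ by $G'$ changes the law by at most
$$\frac{nNW^{-11}}{2W^{-6}}\le\tfrac12W^{-2}.$$
Next condition on $G'$ and the sketches. Replacing $Z_0$ by $G$ changes it by at most
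$$\frac{\|u^*\|_1\|v\|_1}{2W^5}\le\frac{nW\sqrt N}{2W^5}\le\tfrac12W^{-2}.$$

After both replacements, Lemma 4 applies, and $\Psi(G)\le W^5\sqrt N\le W^6$. Hence in the actual run, with probability at least $1-2W^{-2}\ge1-1/W$,
$$\Psi(Z_0-X)\le W^{-3}+36W^{-4}\le W^{-2}.$$
Since $\mu_i\ge1/(n\omega)\ge1/W$, this implies $r(A(Z_0-X))\le1/W$. The conclusion follows because $b-Au=A(Z_0-X)v$ and $\|v\|_2=1$. □

For $\|b\|=1$ and $\|A^{-1}\|\le\kappa$, taking $W$ of order $\max\{2^{64},n\omega,\kappa,1/\varepsilon\}$ gives the bound in the abstract. For the nonlinear problem we obtain descent directions.

**Corollary 1** *Assume **H1**–**H3**. Conditionally on the previous iterations, with probability at least $1-1/W_k$,*
$$\|F'(x_k)d_k+F(x_k)\|\le\|F(x_k)\|/W_k. \tag{17}$$
*In that case $d_k$ is a descent direction for $\frac12\|F\|_2^2$ at $x_k$.*

*Proof* Algorithm 1 never increases $\|F\|$, so $x_k\in\mathcal L$. Let $A=F'(x_k)/M$. Then $\|A^{-1}b\|\le\kappa$, and the map (3) satisfies (16) by (10). Theorem 1 gives (17). It follows that
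$$F(x_k)^TF'(x_k)d_k\le-(1-\sqrt n/W_k)\|F(x_k)\|_2^2<0.\qquad\square$$

The last two results follow the usual analysis of inexact Newton methods [3, 4]. The first bounds the total number of evaluations.

**Theorem 2** *Assume **H1**–**H3**. Let $0<\varepsilon<1$ and $k_\varepsilon=\lceil16\Lambda+\log_2(1/\varepsilon)\rceil$. With probability at least $1-2/\overline W$, Algorithm 1 reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ within $k_\varepsilon$ iterations, using*
$$O\big(k_\varepsilon\log^6n\,\log^3(n\omega\kappa k_\varepsilon)\big)$$
*evaluations of $F$.*

*Proof* Suppose (17) holds. Then $\|d_k\|\le\frac54K\|F(x_k)\|$, and (10) gives, for $0<\alpha\le1$,
$$\|F(x_k+\alpha d_k)\|\le\big(1-\alpha+\alpha/W_k+\alpha^2t_k\big)\|F(x_k)\|. \tag{18}$$
Thus (4) holds whenever $\alpha\le\min\{1,1/(4t_k)\}$. At least one trial value lies in this range, so a step is accepted and
$$t_{k+1}\le t_k-\min\{t_k/2,\,1/16\}. \tag{19}$$

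Since $\sum_k1/W_k\le2/\overline W$, inequality (17) holds at every iteration with the stated probability. As $t_0=\Lambda$, at most $16\Lambda$ iterations then have $t_k>1/8$, and every other iteration at least halves the residual. Each line search uses $O(\log W_k)$ evaluations. Theorem 1 now gives the count. □

**Theorem 3** *Assume **H1**–**H3**. Almost surely, Algorithm 1 either stops at a solution of (1), or eventually takes only full steps and converges Q-superlinearly to a solution.*

*Proof* Consider a run that does not stop. By the Borel–Cantelli lemma, almost surely (17) holds for all large $k$. By (19), $t_k$ then tends to zero at least geometrically. Since $\|d_k\|\le\frac54K\|F(x_k)\|$ for large $k$, the iterates converge to some $x^*$, and $F(x^*)=0$.

Once $t_k\le1/4$, the full step is accepted, and (18) gives
$$\frac{\|F(x_{k+1})\|}{\|F(x_k)\|}\le\frac1{W_k}+t_k\longrightarrow0.$$
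As $x^*\in\mathcal L$, the matrix $F'(x^*)$ is nonsingular. Hence $\|F(x)\|$ and $\|x-x^*\|$ are comparable near $x^*$, and the result follows. □

For example, let $F(x)=A_0x+\varphi(x)$, where $A_0$ is a nonsingular M-matrix and $\varphi$ acts componentwise through nondecreasing functions with bounded, $L$-Lipschitz derivatives. Then $F'(x)$ is an M-matrix and $0\le F'(x)^{-1}\le A_0^{-1}$. Suppose that $\|A_0^{-1}\|$, $L$ and $\|F(x_0)\|$ are bounded independently of $n$, and that $M$ and $1/\varepsilon$ grow at most polynomially. Theorem 2 then solves the whole nonlinear problem with $O(\log^{10}n)$ evaluations, even if $A_0$ is dense and nonsymmetric.

## 4 Hard problems

We now examine the roles of dominance and of randomization. Consider affine maps $F(x)=Ax-b$ with $\|b\|=1$, and the task of finding $x$ with
$$\|F(x)\|\le\frac1{2n}. \tag{20}$$
When $\omega$ and the condition number are polynomial in $n$, Theorem 1 achieves this with $O(\log^9n)$ evaluations.

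The first result shows that the constant in (2) cannot be relaxed.

**Theorem 4** *Fix $0<\eta\le1$. Consider matrices with unit diagonal and condition number at most $9n^2$, whose off-diagonal absolute row and column sums are all at most $1+\eta$. For large $n$, any randomized algorithm that achieves (20) on this class with probability at least $2/3$ needs $\Omega(\eta n/\log n)$ evaluations.*

*Proof* We use [8, Theorem 3.3(a)]: if $Q$ is a Haar-distributed orthogonal matrix of sufficiently large order $k$, then finding $y$ with $\|Qy-e_1\|_2\le1/2$, with probability at least $2/3$, requires at least $k/2$ products with $Q$.

Let $p$ be the least integer with $g=(1+\eta)^p\ge n$. Then $g\le2n$ and $p=O(\eta^{-1}\log n)$. Put $k=\lfloor n/(p+1)\rfloor$. For blocks $x^0,\dots,x^p\in\mathbb R^k$, define
$$F^0=x^0-g^{-1}(I-Q)x^p-e_1,\qquad F^t=x^t-(1+\eta)x^{t-1}\quad(1\le t\le p).$$
Let $F$ be the identity on any remaining coordinates. The absolute row and column sums of $I-Q$ are at most $1+\sqrt k\le g$, so the conditions on the entries hold.

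For $y=x^p/g$, telescoping gives
$$Qy-e_1=\sum_{t=0}^p(1+\eta)^{-t}F^t,\qquad\text{so}\qquad\|Qy-e_1\|_2\le n\|F(x)\|. \tag{21}$$
The same identity without the constant term gives $\|x^p\|\le2n^2\|Ax\|$. Solving backwards for the other blocks gives $\|x\|\le3n^2\|Ax\|$. Since $\|A\|\le3$, the condition number is at most $9n^2$.

One product with $Q$ simulates one evaluation of $F$. By (21), a point satisfying (20) yields $\|Qy-e_1\|_2\le1/2$. At least $k/2$ evaluations are therefore needed. □

The second result applies to every deterministic method, including those of [1, 2, 5]. Its proof uses a resisting oracle in the style of [23].

**Theorem 5** *Consider matrices with unit diagonal that are strictly diagonally dominant by rows, are $4n^{3/2}$-dominant, and have condition number at most $4\sqrt n$. Any deterministic algorithm that achieves (20) on this class needs at least $\lfloor\sqrt n\rfloor-1$ evaluations.*

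*Proof* Put $q=\lfloor\sqrt n\rfloor-1$ and $\gamma=1-1/(2q)$. Suppose fewer than $q$ evaluations are made. Counting the output as a query, we may assume that the queries are $x_1,\dots,x_q$.

Choose disjoint sets $I_0,\dots,I_q$ of $q+1$ coordinates each, and let $u_0=v_0$ be a coordinate vector supported in $I_0$. When $x_t$ is queried, choose $u_t$ supported in $I_t$ and orthogonal to $x_1,\dots,x_t$, with $\|u_t\|_1=1$. Put $v_t=\operatorname{sign}(u_t)$. Answer according to
$$F(x)=x-\gamma\sum_{j=0}^{q-1}v_{j+1}u_j^Tx-v_0.$$
At $x_t$ the terms with $j\ge t$ vanish, so each answer uses only vectors already chosen.

The matrix of $F$ has unit diagonal and off-diagonal absolute row sums at most $\gamma$. Hence its condition number is at most $4q$, and (11) gives $\omega\le4nq$.

Let $y=\sum_{j=0}^q\gamma^{-j}u_j$. Since $\gamma^q\ge1/2$, we have $\|y\|_1\le2(q+1)$. Also $u_i^Tv_j=\delta_{ij}$, so
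$$y^TF(x)=\gamma^{-q}u_q^Tx-1.$$
This equals $-1$ at every query. Thus $\|F(x_t)\|\ge1/(2\sqrt n)$ for all $t$, and (20) fails. □

## 5 Final remarks

For diagonally dominant Jacobians, an accurate Newton direction can be computed from a number of function values that is polylogarithmic in the dimension, the condition number and the ratio of the weights. Such a bound is impossible for deterministic methods. It is also impossible once dominance is relaxed by any fixed factor.

These are results on evaluation complexity, and no numerical experiments are reported. The constants are very large, the auxiliary convex problems are expensive, and the differences (3) require high precision. The algorithm as written is therefore not a practical solver. The superlinear rate is measured per outer iteration, and we do not claim that the factor $\Lambda$ or the powers of the logarithms are optimal. It remains open whether a comparable number of evaluations can be achieved with nearly linear additional work.

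## References

1. Arias, C.A., Gómez, C.: Inexact free derivative quasi-Newton method for large-scale nonlinear system of equations. Numer. Algorithms **94**, 1103–1123 (2023)
2. Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Math. Comput. **19**, 577–593 (1965)
3. Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM J. Numer. Anal. **19**, 400–408 (1982)
4. Eisenstat, S.C., Walker, H.F.: Globally convergent inexact Newton methods. SIAM J. Optim. **4**, 393–422 (1994)
5. La Cruz, W., Martínez, J.M., Raydan, M.: Spectral residual method without gradient information for solving large-scale nonlinear systems of equations. Math. Comput. **75**, 1429–1448 (2006)
6. Griewank, A.: The "global" convergence of Broyden-like methods with a suitable line search. J. Austral. Math. Soc. Ser. B **28**, 75–92 (1986)
7. Li, D.-H., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. **13**, 181–201 (2000)
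8. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
9. Halikias, D., Hochstenbach, M.E., Townsend, A.: Transpose-free linear algebra. arXiv:2606.01335 (2026)
10. Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
11. Curtis, A.R., Powell, M.J.D., Reid, J.K.: On the estimation of sparse Jacobian matrices. J. Inst. Math. Appl. **13**, 117–119 (1974)
12. Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., Tian, K.: Structured semidefinite programming for recovering structured preconditioners. Adv. Neural Inf. Process. Syst. **36** (2023)
13. Cohen, M.B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A.B., Sidford, A.: Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. Proc. 59th IEEE FOCS (2018)
14. Huang, Y., Xi, D., Zhao, Y.: The Minkowski problem in Gaussian probability space. Adv. Math. **385**, 107769 (2021)
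15. Brandt, A., Brannick, J., Kahl, K., Livshits, I.: Bootstrap AMG. SIAM J. Sci. Comput. **33**, 612–632 (2011)
16. Kivinen, J., Warmuth, M.K., Hassibi, B.: The $p$-norm generalization of the LMS algorithm for adaptive filtering. IEEE Trans. Signal Process. **54**, 1782–1793 (2006)
17. Gower, R.M., Richtárik, P.: Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. arXiv:1602.01768 (2016)
18. Jiang, R., Mokhtari, A.: Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626 (2024)
19. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
20. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
21. Barlow, R.E., Proschan, F.: Mathematical Theory of Reliability. Wiley, New York (1965)
22. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland, Amsterdam (2001)
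23. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
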